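\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\boldsymbol{W}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sU}{\mathsf{U}}

\title{Exact asymptotics for the inradius of the high dimensional Brownian convex hull and its inverse process}
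\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that, as $n\to\infty$, the inradius of the convex hull of Brownian motion in $\R^n$ run for unit time is asymptotic to $\rho/\sqrt n$, and the time needed for the hull to contain some ball of radius one is asymptotic to $n/\rho^2$. Both statements hold in probability and for all moments. This settles the case left open by Panzo and Socher \cite{PS}. The constant $\rho$ is the value of a variational problem over random times coupled to a Brownian sheet, and it satisfies $0.541<\rho\le1$. We also show that the time average of the path is an asymptotically optimal center. The proof treats the support function of the hull as the energy of a spherical spin glass.
\end{abstract}

\noindent\textbf{Keywords:} Brownian motion, convex hull, inradius, inverse process, Parisi formula, Chernoff's distribution.

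\smallskip
\noindent\textbf{AMS MSC 2020:} Primary 60D05, 60J65; Secondary 52A23, 82B44.

\section{Introduction}

Let $\W=\{\W_t:t\ge0\}$ be standard Brownian motion in $\R^n$ with $\W_0=0$, and put $\cH_t=\conv\{\W_s:0\le s\le t\}$. The \emph{inradius} of a compact convex set $\mathcal A\subset\R^n$ is the largest radius of a ball contained in it. In terms of the support function $h_{\mathcal A}$, it equals
\begin{equation}\label{eq:inradius}
r(\mathcal A)=\max_{x\in\R^n}\ \min_{|\theta|=1}\ \{h_{\mathcal A}(\theta)-x\cdot\theta\}.
\end{equation}
Our subject is the behavior in high dimensions of the inradius process and its inverse,
\[
r_t:=r(\cH_t),\qquad \Theta^r_y:=\inf\{t\ge0:r_t>y\}.
\]
By scaling, it is enough to consider $r_1$ and $\Theta_1^r$. We also study the distance $\bar r\le r_1$ from the time average $\overline{\W}=\int_0^1\W_t\,dt$ to the boundary of $\cH_1$.

The other basic measurements of $\cH_1$ are better understood. Eldan \cite{Eldan} computed its mean volume and surface area in all dimensions. Cygan, Panzo, and \v{S}ebek \cite{CPS} introduced the inverse processes and estimated their means in the plane. Panzo and Socher \cite{PS} found the order in $n$ of the mean diameter and circumradius, and of the mean inverse volume, surface area, diameter, and circumradius. They left the same question open for the inradius and its inverse. Kramer-Bang, Panzo, and \v{S}ebek \cite{KPS} have since improved the planar inradius bounds. In $\R^n$, their method bounds $\E[r_1]$ above by half the expected minimum of $n$ independent Brownian ranges, which has order $(\log n)^{-1/2}$. Kabluchko \cite{Kab} proved that the hull needs time $e^{(2+o(1))n}$ to contain the unit ball centered at the origin. For estimates on the inradius of Gaussian images of symmetric bodies, where the center is known in advance, see \cite{Gordon,Mourtada}.

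We show that $\sqrt n\,r_1$ and $\Theta_1^r/n$ converge, and we identify their limits. In particular, freeing the center reduces the waiting time for a unit ball from exponential to linear in $n$. The orders of magnitude follow from Eldan's formula and Gordon's comparison inequality. The limits are harder for three reasons: the minimum in \eqref{eq:inradius} is a nonconvex problem, the center may depend on the whole path, and $h_{\cH_1}$ is not a sum of independent terms. We compare $\cH_1$ with the Minkowski average of the hulls of order $n$ short pieces of the path. The support function of this average is the energy of a spherical perceptron with vector-valued patterns. We show that, after a suitable centering, this energy has many almost orthogonal near-minimizers. No further change of center can raise it at all of them.

The spin glass part of the proof draws on earlier work. The free energy of the spherical perceptron with scalar patterns was recently determined in \cite{OAI}; see also \cite{CM}, and \cite{MZ} for the physicists' prediction. Lemma \ref{lem:free}(i) below is a version of that formula for convex potentials of several variables. We prove it in full because we need the information on overlaps that the proof supplies. We use Guerra's interpolation \cite{Guerra}, the cavity scheme of Aizenman, Sims, and Starr \cite{ASS}, and Panchenko's theory of overlap arrays \cite{Pan}. The martingale form of our formula is in the spirit of \cite{AC2,Mourrat}. Lemma \ref{lem:zero} adapts an argument of Auffinger and Chen \cite{AC1}, and the use of many orthogonal samples is inspired by Subag \cite{Subag}.

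\section{Main results}

We first define the constant. For a continuous nondecreasing function $v$ on $[0,1]$ with $v(0)=0$, let
\begin{equation}\label{eq:E}
\cE(v):=\inf_D\ \frac12\left(\int_0^1D(q)\,dv(q)+\int_0^1\frac{dq}{D(q)}\right),
\end{equation}
where $D$ ranges over continuous, concave, nonincreasing functions from $[0,1]$ to $(0,\infty)$. This is the zero temperature Crisanti--Sommers formula of \cite{ChenSen,JT}.

Let $\mathbb B(q,t)$ be a standard Brownian sheet on $[0,1]^2$, and let $\cF_q$ be generated by $\{\mathbb B(q',t):q'\le q,\ t\le1\}$. A \emph{random time} is any $[0,1]$-valued random variable $\tau$ defined jointly with $\mathbb B$. Set
\[
a_\tau:=\E[\mathbb B(1,\tau)],\qquad v_\tau(q):=\int_0^1\Var\big(\Prob(\tau>t\mid\cF_q)\big)\,dt,
\]
and define
\begin{equation}\label{eq:rho}
\rho:=\sup\left\{\frac{a_\tau^2}{4\,\cE(v_\tau)}\ :\ \tau\text{ is a random time with }a_\tau>0\right\}.
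\end{equation}
Thus $\tau$ should locate high points of the Brownian motion $\mathbb B(1,\cdot)$ while its conditional distribution function fluctuates little. Our main theorem is proved in Sections \ref{sec:sums}--\ref{sec:upper}.

\begin{theorem}\label{thm:main}
The constant $\rho$ is finite and positive. As $n\to\infty$,
\[
\sqrt n\,r_1\to\rho,\qquad \sqrt n\,\bar r\to\rho,\qquad \frac{\Theta_1^r}{n}\to\frac1{\rho^2}
\]
in $L^p$ for every $1\le p<\infty$.
\end{theorem}

The next theorem, proved in Section \ref{sec:rho}, locates $\rho$ within a factor of two. Recall that \emph{Chernoff's distribution} is the law of the maximizer of $X_t-t^2$, where $X$ is a two-sided Brownian motion. Its variance is $\sigma^2=0.263559\ldots$; see \cite{GW}.

\begin{theorem}\label{thm:rho}
We have $0.541<4\sigma^3<\rho\le1$.
\end{theorem}

\begin{corollary}
The following limits exist and satisfy
\[
0.541<\lim_{n\to\infty}\sqrt n\,\E[r_1]\le1,\qquad 1\le\lim_{n\to\infty}\frac{\E[\Theta_1^r]}{n}<3.42.
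\]
\end{corollary}

\begin{remark}
We do not have a closed form for $\rho$, and the proof of Theorem \ref{thm:main} gives no rate of convergence.
\end{remark}

Our last theorem gives explicit bounds of matching order, as sought in \cite{PS}. It is proved in Section \ref{sec:alln}.

\begin{theorem}\label{thm:alln}
For every $n\ge1$,
\[
\frac{\sqrt3}{2\pi(\sqrt n+2)}\le\E[r_1]\le\sqrt{\frac en},\qquad
\frac ne\le\E[\Theta_1^r]\le\frac{4\pi^2}{3}(\sqrt n+2)^2.
\]
\end{theorem}

\begin{remark}
In the plane, the bounds of \cite{CPS,KPS} are better than those of Theorem \ref{thm:alln}.
\end{remark}

\section{Preliminaries}

Inner products are written with a dot, $\|\cdot\|$ is the norm of $L^2[0,1]$, and $d\theta$ is the uniform probability measure on a unit sphere. Constants $C$ do not depend on the dimension $n$ and may change from line to line.

The process $r_t$ is continuous and nondecreasing, and $r_t\stackrel d=\sqrt t\,r_1$. Hence $\Theta_1^r\stackrel d=r_1^{-2}$. If $V$ denotes volume and $\kappa_n$ the volume of the unit ball, then Eldan's formula \cite{Eldan} reads
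\begin{equation}\label{eq:Eldan}
\frac{\E[V(\cH_1)]}{\kappa_n}=\frac{2^{-n/2}}{\Gamma(1+n/2)}\le\left(\frac en\right)^{n/2}.
\end{equation}

\begin{lemma}\label{lem:E}
For $c>0$ and $q\in[0,1]$, we have $\cE(c^2v)=c\,\cE(v)$ and $\sqrt{(1-q)v(q)}\le\cE(v)\le\sqrt{v(1)}$. If $\tilde v\le v+\eta$ pointwise, with $\eta\ge0$, then $\cE(\tilde v)\le\cE(v)+\sqrt\eta$.
\end{lemma}

\begin{proof}
Optimizing over multiples of $D$ gives $\cE(v)^2=\inf_D\int D\,dv\int dq/D$. The first two claims follow, using monotonicity of $D$ for the lower bound and $D\equiv1$ for the upper bound. Integration by parts gives $\int D\,d\tilde v\le\int D\,dv+\eta D(0)$. Applying this to $\min(D,\eta^{-1/2})$ proves the last claim.
\end{proof}

The function $v_\tau$ is continuous because the filtration is continuous in $L^2$. If $a_\tau>0$, then $\tau$ is not independent of $\mathbb B$, so $v_\tau(1)>0$. Thus the denominator in \eqref{eq:rho} is positive. Taking $\tau$ to maximize $\mathbb B(1,\cdot)$ shows that $\rho>0$.

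\subsection{Gaussian estimates}

For $F$ of bounded variation, define $\W(F)=\int_0^1F\,d\W$ pathwise by integration by parts. Let $\cK\subset L^2[0,1]$ be the set of nonincreasing functions with values in $[0,1]$. Its elements are the functions $F_\mu(t)=\mu((t,1])$, with $\mu$ a probability measure on $[0,1]$. Since $\W(F_\mu)=\int\W_t\,\mu(dt)$, we have $\cH_1=\W(\cK)$.

Let $\mathcal T$ be a set of functions with total variation at most $4$ and norm at most $s\le1$. Write $w(\mathcal T)=\E\sup_{F\in\mathcal T}\theta\cdot\W(F)$, where $\theta$ is any unit vector. The Chevet--Gordon inequalities \cite{Gordon,Gordon2} state that
\begin{align}
\E\sup_{F\in\mathcal T}|\W(F)|&\le w(\mathcal T)+s\sqrt n,\label{eq:G1}\\
\E\min_{|\theta|=1}\sup_{F\in\mathcal T}\theta\cdot\W(F)&\ge w(\mathcal T)-s\sqrt n,\label{eq:G2}\\
\E\inf_{F\in\mathcal T}|\W(F)|&\ge s\sqrt{n-1}-w(\mathcal T)\quad\text{if $\|F\|=s$ on $\mathcal T$}.\label{eq:G3}
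\end{align}
Any quantity formed from the variables $\theta\cdot\W(F)$, with $|\theta|=1$ and $F\in\mathcal T$, by taking suprema and infima is an $s$-Lipschitz function of the white noise. By Gaussian concentration, each of its one-sided deviations of size $su$ from the mean has probability at most $e^{-u^2/2}$. Finally, uniformly bounded monotone functions have $L^2$ metric entropy $O(1/\eps)$ at scale $\eps$ \cite[Theorem 2.7.5]{VW}, so Dudley's inequality gives
\begin{equation}\label{eq:width}
w(\mathcal T)\le C\sqrt s.
\end{equation}

\subsection{Overlap arrays}

Let $\cM$ be the space of probability measures on $[0,1]$ with the weak topology. For $\zeta\in\cM$ write
\[
\zeta(q)=\zeta([0,q]),\qquad\hat\zeta(q)=\int_q^1\zeta(u)\,du.
\]
We call $\zeta$ a \emph{step measure} if its support has the form $0=q_0<\dots<q_k<1$. In that case we put $m_l=\zeta(q_l)$ and $q_{k+1}=1$. By rounding down and moving a little mass to $0$, every $\zeta\in\cM$ is a limit of step measures whose distribution functions are at least $\zeta(\cdot)$.

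An \emph{overlap array} $(R_{il})_{i,l\ge1}$ is a random positive semidefinite array with unit diagonal whose law is invariant under permutations of the indices. The basic example is $R_{il}=\theta^i\cdot\theta^l$, where the $\theta^i$ are sampled independently from a random probability measure on a unit sphere. We write $\langle\cdot\rangle$ for the average over these samples. The \emph{Ghirlanda--Guerra identities} require that
\begin{equation}\label{eq:GG}
j\,\E[f\chi(R_{1,j+1})]=\E[f]\,\E[\chi(R_{12})]+\sum_{i=2}^j\E[f\chi(R_{1i})]
\end{equation}
for all $j\ge2$ and all bounded measurable $\chi$ and $f=f((R_{il})_{i,l\le j})$. We use two results from \cite[Chapter 2]{Pan}.

\begin{itemize}
\item[(P1)] Under \eqref{eq:GG}, $R_{12}\ge0$ almost surely, and the law $\zeta$ of $R_{12}$ determines the law of the array. Every $\zeta\in\cM$ occurs, and the correspondence is weakly continuous.

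\item[(P2)] For a step measure, the off-diagonal entries are $q_{\gamma^i\wedge\gamma^l}$. Here the $\gamma^i$ are sampled from the random weights $(w_\gamma)_{\gamma\in\mathbb N^k}$ of the Ruelle cascade with parameters $m_0,\dots,m_{k-1}$, and $\wedge$ denotes the depth of the last common ancestor. Suppose the nonroot vertices carry independent standard Gaussian vectors, and $X_\gamma$ is a fixed Lipschitz function $X_k$ of the $k$ vectors on the path to $\gamma$. Define $X_l=m_l^{-1}\log\E e^{m_lX_{l+1}}$ by integrating out the vector at depth $l+1$. Then $\E\log\sum_\gamma w_\gamma e^{X_\gamma}=X_0$. Moreover, sampling with weights proportional to $w_\gamma e^{X_\gamma}$ does not change the averaged law of $\gamma^1\wedge\gamma^2$.
\end{itemize}

Let $B$ be standard Brownian motion in a finite dimensional Euclidean space $\cX$. Let $\Phi:\cX\to\R$ be continuous, bounded below, and of at most quadratic growth. For a step measure $\zeta$, set $U(1,\cdot)=\Phi$ and
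\begin{equation}\label{eq:recursion}
U(q,z)=-\frac1{m_l}\log\E\exp\big(-m_lU(q_{l+1},z+B_{q_{l+1}}-B_q)\big),\quad q_l\le q<q_{l+1}.
\end{equation}
Put $\sU_\Phi(\zeta)=U(0,0)$.

The identities \eqref{eq:GG} are enforced by a standard perturbation. Let $g_i$ be independent centered Gaussian fields on the sphere with covariances $(\theta\cdot\theta')^i$, and define the continuous field
\begin{equation}\label{eq:pert}
g(\theta)=N^{3/8}\sum_{i\ge1}2^{-i}\omega_i\,g_i(\theta),\qquad\omega\in[0,3]^{\mathbb N}.
\end{equation}
Averaging over $\omega$ will always mean taking the $\omega_i$ independent and uniform on $[1,2]$.

\begin{lemma}\label{lem:cavity}
The function $\sU_\Phi$ extends continuously to $\cM$. Let $\nu_N$ be random finite measures on unit spheres of any dimensions, independent of $g$ and $\omega$. Suppose that $\Var(\log\int e^g\,d\nu_N)\le CN$ for every fixed $\omega$. Let $\langle\cdot\rangle$ refer to the probability measure proportional to $e^g\nu_N$, and let $\zeta_\omega$ be the law of $\max(R_{12},0)$ under $\E\langle\cdot\rangle$. If $G$ is an independent standard Gaussian matrix mapping into $\cX$ and $j\ge2$ is fixed, then
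\begin{align}
\E\log\langle e^{-\Phi(G\theta)}\rangle&=-\sU_\Phi(\zeta_\omega)+o(1),\label{eq:cavity}\\
\E\big\langle\mathbf 1\{R_{il}<1/j\text{ for all }i<l\le j\}\big\rangle&\ge\Big(\int(1-jq)_+\,d\zeta_\omega\Big)^{j-1}-o(1).\label{eq:valleys}
\end{align}
Here the absolute errors, averaged over $\omega$, tend to zero as $N\to\infty$.
\end{lemma}

Since the sequence $\nu_N$ is arbitrary, the errors are uniform over families with a common constant $C$.

\begin{proof}
We recall the argument of \cite[Section 3.2]{Pan}. Fix $i$, and regard $\varphi=\log\int e^gd\nu_N$ as a function of $t=N^{3/8}2^{-i}\omega_i$. It is convex, $\varphi'=\langle g_i\rangle$, and Gaussian integration by parts gives $0\le\E\varphi'\le2t$. Hence the average over $\omega_i$ of $\E\varphi''=\E\langle(g_i-\langle g_i\rangle)^2\rangle$ is $O(1)$. Convexity also gives
\[
\E|\varphi'(t)-\E\varphi'(t)|\le\E\varphi'(t+u)-\E\varphi'(t-u)+C\sqrt N/u,
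\]
whose average is $O(N^{1/4})$ for $u=N^{1/4}$. Thus $\E\langle fg_i(\theta^1)\rangle-\E\langle f\rangle\E\langle g_i\rangle$ has average absolute value $o(t)$. Integrating by parts shows that \eqref{eq:GG} holds for $\chi(q)=q^i$ up to an error that vanishes on average.

Now let $Y=\langle e^{-\Phi(G\theta)}\rangle$. This variable is bounded, and each of its moments is the expectation of a continuous function of finitely many overlaps. Moreover, $\inf\Phi\le-\log Y\le\langle\Phi(G\theta)\rangle$ bounds $\log Y$ in $L^2$. So $\E\log Y$ converges whenever the arrays converge in law, and the limit depends only on the limiting array. The same reasoning covers the array of a step measure, with $Y=\sum_\gamma w_\gamma e^{-U(q_k,z_\gamma)}$, where the $z_\gamma$ are centered Gaussian with covariance $q_{\gamma\wedge\gamma'}\mathrm{Id}$. In that case $\E\log Y=-\sU_\Phi(\zeta)$ by (P2), first for Lipschitz $\Phi$ and then by monotone approximation. Together with (P1) and compactness, this proves the continuous extension and \eqref{eq:cavity}.

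Finally, suppose that \eqref{eq:GG} holds exactly. Put $m=\Prob(R_{12}<1/j)$, and let $A_k$ be the event that all overlaps between distinct indices up to $k$ are below $1/j$. For each $i\le k$, \eqref{eq:GG} gives $\Prob(A_k,\,R_{i,k+1}\ge1/j)=(1-m)\Prob(A_k)/k$. Thus $\Prob(A_{k+1})\ge m\Prob(A_k)$ and $\Prob(A_j)\ge m^{j-1}$. Since $A_j$ is open, compactness gives \eqref{eq:valleys}.
\end{proof}

\section{Proofs of the main results}

\subsection{Bounds in every dimension}\label{sec:alln}

\begin{proof}[Proof of Theorem \ref{thm:alln}]
Since $\kappa_nr_1^n\le V(\cH_1)$, \eqref{eq:Eldan} gives
\begin{equation}\label{eq:moment}
\E[(\sqrt n\,r_1)^n]\le e^{n/2}.
\end{equation}
By Jensen's inequality, $\E[r_1]\le\sqrt{e/n}$ and $\E[\Theta_1^r]\ge n/e$.

Next divide $[0,1]$ into $m$ equal closed intervals. Let $\mathcal T$ consist of the functions $F_\mu-F_{\Leb}$, where $\mu$ is an average of $m$ probability measures, one on each interval. Then $\W(\mathcal T)\subset\cH_1-\overline{\W}$, and the reflection principle gives $w(\mathcal T)=\sqrt{2/(\pi m)}$. Since
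\[
\|F_{\delta_t}-F_{\Leb}\|^2=\tfrac13\big(t^3+(1-t)^3\big)\le\tfrac13,
\]
convexity and scaling show that the elements of $\mathcal T$ have norm at most $1/(\sqrt3m)$. By \eqref{eq:G2} and concentration,
\begin{equation}\label{eq:tail}
\Prob(\bar r^{-2}>2\pi m)\le\exp\Big(-\tfrac12\big(\sqrt{3m/(2\pi)}-\sqrt n\big)_+^2\Big).
\end{equation}
So $\bar r^{-2}$ is stochastically dominated by $2\pi\lceil\frac{2\pi}3(\sqrt n+\xi)^2\rceil$, where $\Prob(\xi>u)=e^{-u^2/2}$ for $u\ge0$. Therefore
\[
\E[\Theta_1^r]\le\E[\bar r^{-2}]\le2\pi+\frac{4\pi^2}3\big(n+\sqrt{2\pi n}+2\big)\le\frac{4\pi^2}3(\sqrt n+2)^2.
\]
The remaining bound follows from $\E[r_1]\ge\E[r_1^{-2}]^{-1/2}$.
\end{proof}

\subsection{Sums of independent pieces}\label{sec:sums}

This section solves the analogue of \eqref{eq:inradius} for a sum of independent terms. Fix a Euclidean space $\cX$ of dimension at most $d$, a number $\lambda>0$, and a closed convex set $\cC\subset\cX$ that contains $0$ and contains no line. Define
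\[
\phi(z)=\max_{y\in\cC}\{y\cdot z-\lambda|y|^2\}.
\]
Then $\phi$ is convex, $0\le\phi(z)\le|z|^2/(4\lambda)$, and $\nabla\phi(z)$ is the point of $\cC$ nearest to $z/(2\lambda)$. Let $G_j:\R^n\to\cX$ be independent standard Gaussian matrices. For $c\in\cC$ put
\[
H_c(\theta)=\frac1M\sum_{j=1}^M\big(\phi(G_j\theta)-c\cdot G_j\theta\big),\qquad
I_{n,M}=\max_{x\in\R^n}\min_{|\theta|=1}\{H_0(\theta)-x\cdot\theta\}.
\]
Since $H_c-H_0$ is linear, $\min_{|\theta|=1}H_c\le I_{n,M}$.

Call $y$ \emph{admissible} if it is a square integrable $\cC$-valued function of the Brownian motion $(B_q)_{q\le1}$ in $\cX$. Write $y_q=\E[y\mid B_u,u\le q]$ and
\[
a(y)=\E[y\cdot B_1],\qquad a_\lambda(y)=a(y)-\lambda\E|y|^2,\qquad v_y(q)=\E|y_q-\E y|^2.
\]
Define
\[
\Lambda(\alpha)=\sup_{y\text{ admissible}}\big\{a_\lambda(y)-\alpha^{-1/2}\cE(v_y)\big\},\qquad\alpha>0.
\]
As $y=0$ is admissible, only those $y$ with $a_\lambda(y)\ge0$ matter. By Cauchy--Schwarz they satisfy
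\begin{equation}\label{eq:apriori}
\E|y|^2\le d/\lambda^2.
\end{equation}
In particular, $\Lambda$ is finite and continuous.

\begin{proposition}\label{prop:sums}
If $n\to\infty$ and $M/n\to\alpha\in(0,\infty)$, then
\[
\limsup\E[I_{n,M}]\le\Lambda(\alpha)\le\sup_{c\in\cC}\ \liminf\E\Big[\min_{|\theta|=1}H_c(\theta)\Big].
\]
\end{proposition}

The proof needs four lemmas at a fixed inverse temperature $\beta>0$. For $\eps\ge0$ let
\[
\sS_\eps(\zeta)=\frac12\int_0^1\left(\frac1{\eps+\hat\zeta(q)}-\frac1{\eps+1-q}\right)dq.
\]
For $\eps>0$ this is continuous and nonnegative on $\cM$. As $\eps\downarrow0$ it increases to $\sS:=\sS_0$, which is therefore lower semicontinuous. Consider
\[
\sP(\zeta,y,c)=\sS(\zeta)-\alpha\beta a_\lambda(y)+\frac{\alpha\beta^2}2\int_0^1\zeta(q)\,\E|y_q-c|^2\,dq
\]
for $\zeta\in\cM$, admissible $y$, and $c\in\cC$. To minimize $\sP$ we may take $c=\E y$. Since $\sP(\delta_0,0,0)=0$, we may also assume \eqref{eq:apriori}. By weak compactness and lower semicontinuity, the minimum $\sP_*$ is attained. Fix a minimizer $(\zeta^*,y^*,c)$ with $c=\E y^*$, so that $|c|\le\sqrt d/\lambda$. From now on,
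\[
\Phi(z)=\beta(\phi(z)-c\cdot z)\ge-\beta\lambda|c|^2,\qquad\sU=\sU_\Phi.
\]

\begin{lemma}\label{lem:dual}
For every $\zeta\in\cM$,
\begin{equation}\label{eq:dual}
\sU(\zeta)=\max_{y\text{ admissible}}\left\{\beta a_\lambda(y)-\frac{\beta^2}2\int_0^1\zeta(q)\,\E|y_q-c|^2dq\right\},
\end{equation}
and the maximizer is unique. In particular, $\min_\cM(\sS-\alpha\sU)=\sP_*$.
\end{lemma}

\begin{proof}
The expression in braces is continuous and strongly concave on a closed convex subset of $L^2$, so it has a unique maximizer. Comparison with $y=c$ bounds this maximizer in $L^2$ uniformly in $\zeta$. Both sides of \eqref{eq:dual} are thus continuous in $\zeta$, and we may assume that $\zeta$ is a step measure.

Between the points $q_l$, the function \eqref{eq:recursion} solves $\partial_qU+\frac12\Delta U=\frac12\zeta(q)|\nabla U|^2$. The recursion preserves convexity of $U$ by Pr\'ekopa's theorem, and convexity of $\beta|z|^2/(4\lambda)-U$ by H\"older's inequality. Hence $\nabla U$ is uniformly Lipschitz in $z$, and we can solve
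\[
dZ_q=dB_q-\zeta(q)u_q\,dq,\qquad u_q=\nabla U(q,Z_q),\qquad Z_0=0.
\]
By It\^o's formula, $u_q$ is a martingale and $\sU(\zeta)=\E\Phi(Z_1)+\frac12\int\zeta(q)\E|u_q|^2dq$. For admissible $y$ we have $\Phi(Z_1)\ge\beta(y-c)\cdot Z_1-\beta\lambda|y|^2$. Taking expectations gives
\[
\sU(\zeta)\ge\beta a_\lambda(y)+\frac12\int_0^1\zeta(q)\,\E\big[|u_q-\beta(y_q-c)|^2-\beta^2|y_q-c|^2\big]dq.
\]
For $y=\nabla\phi(Z_1)$ this is an equality, and $u_q=\beta(y_q-c)$. This proves \eqref{eq:dual}.
\end{proof}

The next lemma is where the choice of $c$ and the absence of lines in $\cC$ are used.

\begin{lemma}\label{lem:zero}
Every minimizer of $\sS-\alpha\sU$ has $0$ in its support.
\end{lemma}

\begin{proof}
Let $\zeta$ be a minimizer and $y$ the maximizer in \eqref{eq:dual}, so that $\sP(\zeta,y,c)=\sP_*$. Since $\sS(\zeta)<\infty$, we have $\hat\zeta>0$ on $[0,1)$. Also $\E y=c$, for otherwise replacing $c$ by $\E y$ would decrease $\sP$. Suppose that the least point $q_*$ of the support is positive, and fix $q'\in(q_*,1)$. Put
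\[
p=\alpha\beta^2v_y,\qquad\eta(q)=\int_0^q\frac{du}{\hat\zeta(u)^2},\qquad J(q)=\int_q^{q'}(p-\eta)\,du.
\]
If $\zeta'\in\cM$ agrees with $\zeta$ as a measure on $(q',1]$, the derivative of $\sP(\cdot,y,c)$ at $\zeta$ in the direction $\zeta'-\zeta$ is $\frac12\int_{[0,q']}J\,d(\zeta'-\zeta)$. This is nonnegative for all such $\zeta'$, so $J$ attains its minimum over $[0,q']$ at $q_*$. Consequently,
\begin{equation}\label{eq:firstorder}
p(q_*)=\eta(q_*)>0,\qquad\int_0^{q_*}(p-\eta)\,dq\ge0.
\end{equation}

The Brownian bridge of $B$ on $[0,q_*]$ is independent of $(B_q)_{q\ge q_*}$. Because $\zeta(q)=0$ for $q<q_*$, averaging $y$ over this bridge cannot decrease the expression in \eqref{eq:dual}. By uniqueness, $y$ does not depend on the bridge. Thus $y_{q_*}-c=\psi(B_{q_*})$ for some function $\psi$. Expanding $\psi$ in Hermite polynomials gives
\[
p(q)=\sum_{i\ge1}b_i(q/q_*)^i,\qquad0\le q\le q_*,
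\]
where $b_i\ge0$ is proportional to the squared norm of the component of degree $i$.

On $[0,q_*]$, therefore, $p$ is convex, $\eta$ is linear, and they agree at both endpoints. Now \eqref{eq:firstorder} forces $p=\eta$ there, so $\psi$ is a nonzero linear map. But $y_{q_*}$ takes values in $\cC$, which contains no line. This is a contradiction.
\end{proof}

For $n\le N$, the \emph{system} $(n,M)$ is the measure
\[
\exp\Big(-\sum_{j\le M}\Phi(G_j\theta)+g(\theta)\Big)d\theta
\]
on the unit sphere of $\R^n$, with $g$ as in \eqref{eq:pert}. Let $f(n,M)$ be the expected logarithm of its total mass, averaged over $\omega$. Put $A_n=\E f(n,\pi_{\alpha n})$, where $\pi_t$ is Poisson with mean $t$.

By Jensen's inequality, removing $g$ changes $f$ by $O(N^{3/4})$. Adding one term $\Phi(G_j\theta)$ changes the logarithm of the mass by a variable that is bounded in $L^2$, as in the proof of Lemma \ref{lem:cavity}. By the Efron--Stein and Gaussian Poincar\'e inequalities, this logarithm has variance $O(N)$ for fixed $\omega$ and $M\le2\alpha N$. So Lemma \ref{lem:cavity} applies. Larger values of $M$ have exponentially small Poisson probability and can be ignored, since the terms in that lemma are bounded.

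\begin{lemma}\label{lem:guerra}
We have $A_N\le N\sP_*+o(N)$.
\end{lemma}

\begin{proof}
Fix a step measure $\zeta$ and its cascade. Let $p=\alpha\beta^2v_{y^*}$ and $p_l=p(q_l)$. Let $h_\gamma\in\R^N$ have independent centered Gaussian coordinates, each with covariance $p_{\gamma\wedge\gamma'}$. Including the average over $\omega$, define
\[
\varphi(t)=\frac1N\E\log\sum_\gamma w_\gamma\int\exp\Big(-\sum_{j\le\pi_{t\alpha N}}\Phi(G_j\theta)+\sqrt{(1-t)N}\,h_\gamma\cdot\theta+g(\theta)\Big)d\theta.
\]
Then $\varphi(1)=A_N/N$. Differentiating the Poisson weights and integrating by parts in $h$ gives
\[
\varphi'(t)=\alpha\E\log\langle e^{-\Phi(G\theta)}\rangle-\tfrac12p_k+\tfrac12\E\langle R_{12}\,p(Q)\rangle,
\]
where $Q=q_{\gamma^1\wedge\gamma^2}$ has law $\zeta$ by (P2).

Let $\xi(q)=\int_0^{\max(q,0)}p(u)\,du$, a convex function on $[-1,1]$. Taking $y=y^*$ in \eqref{eq:dual} shows that every $\zeta'\in\cM$ satisfies
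\[
-\alpha\sU(\zeta')\le-\alpha\beta a_\lambda(y^*)+\frac12\Big(\xi(1)-\int\xi\,d\zeta'\Big).
\]
We apply \eqref{eq:cavity} conditionally on the cascade weights and the Poisson variable. The field $h$ adds only $O(N)$ to the variance, so this is allowed. The last bound is affine in $\zeta'$ and can therefore be averaged. By convexity, $R_{12}p(Q)-\xi(R_{12})\le Qp(Q)-\xi(Q)$. Hence, uniformly in $t$,
\begin{equation}\label{eq:derivative}
\varphi'(t)\le-\alpha\beta a_\lambda(y^*)+\frac12\int_0^1\zeta(q)p(q)\,dq-\frac\Delta2+o(1),\qquad\Delta:=p_k-\int qp(q)\,d\zeta.
\end{equation}

It remains to show that $\varphi(0)\le\sS(\zeta)+\Delta/2+o(1)$. As in \cite{Tal}, we compare the sphere with a Gaussian measure. Put $D_l=\hat\zeta(q_l)$ and
\[
b_0=1/D_0,\qquad b_{l+1}=b_l+m_l(p_{l+1}-p_l),\qquad b=b_k\ge1.
\]
If $X$ is centered Gaussian in $\R^N$ with covariance $b^{-1}\mathrm{Id}$, then for every $h\in\R^N$,
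\[
e^{|h|^2/(2b)}=\E e^{h\cdot X}\ge\Prob(|X|\ge\sqrt N)\int e^{\sqrt Nh\cdot\theta}d\theta.
\]
The probability is $e^{-N\chi(b)/2+o(N)}$, where $\chi(u)=u-1-\log u\ge0$. The recursion in (P2) is monotone, and it maps $|h|^2/(2b_{l+1})$ to $|h|^2/(2b_l)+\frac N{2m_l}\log(b_{l+1}/b_l)$. Thus
\[
2\varphi(0)\le\chi(b)+\sum_{l<k}\frac1{m_l}\log\frac{b_{l+1}}{b_l}+o(1).
\]
On the other hand,
\[
2\sS(\zeta)=\log D_k+\sum_{l<k}\frac1{m_l}\log\frac{D_l}{D_{l+1}},\qquad
\Delta=\sum_{l<k}(p_{l+1}-p_l)(D_{l+1}+m_lq_{l+1}).
\]
With $u_l=b_lD_l$, summation by parts gives $\sum_{l<k}(u_{l+1}-u_l)/m_l=\Delta-b+u_k$. Substituting and using $u_0=1$, we obtain
\[
2\varphi(0)-2\sS(\zeta)-\Delta\le-\sum_{l=1}^k\Big(\frac1{m_{l-1}}-\frac1{m_l}\Big)\chi(u_l)+o(1)\le o(1).
\]
Together with \eqref{eq:derivative}, this yields $\limsup A_N/N\le\sP(\zeta,y^*,c)$. Finally, let $\zeta\to\zeta^*$ through step measures with $\zeta(\cdot)\ge\zeta^*(\cdot)$, for which $\sS(\zeta)\le\sS(\zeta^*)$.
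\end{proof}

\begin{lemma}\label{lem:free}
(i) If $M/n\to\alpha$, then $n^{-1}\E\log\int e^{-\beta MH_c(\theta)}d\theta\to\sP_*$.

(ii) Fix $\eta\in(0,1)$ and $j\ge2$. Choose an integer $n$ uniformly from $[(1-\eta)N,N)$, let $M=\pi_{\alpha n}$, and average over $\omega$. The probability that $j$ samples from the normalized system $(n+1,M)$ have all pairwise overlaps below $1/j$ stays bounded away from zero as $N\to\infty$.
\end{lemma}

\begin{proof}
Let $\psi$ be the density of the system $(n+1,M)$. Let $\langle\cdot\rangle$ and $\zeta_{n,M,\omega}$ be the corresponding average and overlap law from Lemma \ref{lem:cavity}. We remove one dimension by slicing. For $X\in\R^{n+1}\setminus\{0\}$, let $Z(X)$ be the mean of $\psi$ on the unit sphere of $X^\perp$. If $X$ is independent of the system, rotational invariance gives $\E\log Z(X)=f(n,M)$. Writing $\mathsf n_\delta$ for the centered normal density of variance $\delta$, we have
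\[
\lim_{\delta\downarrow0}\int\psi(\theta)\,\mathsf n_\delta(X\cdot\theta)\,d\theta=\frac{c_nZ(X)}{|X|},
\]
where $c_n\sim\sqrt{n/(2\pi)}$ is the density at $0$ of one coordinate of $\theta$.

Take $X=X'+\sqrt\eps X''$, with $X'$ and $X''$ independent standard Gaussian vectors. By Fatou's lemma, the mean of $c_nZ(X)/|X|$ over $X''$ is at most $\int\psi(\theta)\mathsf n_\eps(X'\cdot\theta)d\theta$. Jensen's inequality now gives, as $n\to\infty$,
\[
f(n,M)-f(n+1,M)\le\frac12\log\frac{1+\eps}\eps+\E\log\big\langle e^{-(X'\cdot\theta)^2/(2\eps)}\big\rangle+o(1).
\]
For the potential $z^2/(2\eps)$ on $\R$, the solution of \eqref{eq:recursion} is
\[
\frac{z^2}{2(\eps+\hat\zeta(q))}+\frac12\int_q^1\frac{du}{\eps+\hat\zeta(u)}.
\]
So \eqref{eq:cavity} shows that $f(n+1,M)-f(n,M)\ge\E\,\sS_\eps(\zeta_{n,M,\omega})-o(1)$.

Next add an independent Poisson number of terms, with mean $\alpha$, to the same system $(n+1,M)$. The recursion \eqref{eq:recursion} is additive over independent coordinates. By \eqref{eq:cavity} and dominated convergence, the mean change in $f$ is $-\alpha\E\,\sU(\zeta_{n,M,\omega})+o(1)$. Taking $M=\pi_{\alpha n}$, we conclude that
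\begin{equation}\label{eq:increment}
A_{n+1}-A_n\ge\E\big[(\sS_\eps-\alpha\sU)(\zeta_{n,M,\omega})\big]-o(1)
\end{equation}
uniformly for $\sqrt N\le n<N$.

Jensen's inequality gives $A_n\ge-Cn$. Summing \eqref{eq:increment} therefore yields $\liminf A_N/N\ge\min(\sS_\eps-\alpha\sU)$. By compactness of $\cM$, this minimum increases to $\sP_*$ as $\eps\downarrow0$. With Lemma \ref{lem:guerra} we get $A_N/N\to\sP_*$. The perturbation and the Poisson fluctuations contribute $o(N)$, so (i) follows.

For (ii), sum \eqref{eq:increment} over $(1-\eta)N\le n<N$ and use (i) at both endpoints. Any subsequential limit in law $\zeta$ of the random measure $\zeta_{n,M,\omega}$ then satisfies $\E[(\sS_\eps-\alpha\sU)(\zeta)]\le\sP_*$ for all $\eps>0$. By monotone convergence, $\zeta$ almost surely minimizes $\sS-\alpha\sU$. Lemma \ref{lem:zero} gives $\int(1-jq)_+d\zeta>0$ almost surely, and (ii) follows from \eqref{eq:valleys}.
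\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sums}]
We first let $\beta\to\infty$ in the variational problem. With $b=\beta\sqrt\alpha$, integration by parts gives
\[
\Lambda_\beta:=-\frac{\sP_*}{\alpha\beta}=\sup_y\{a_\lambda(y)-\alpha^{-1/2}\cE_b(v_y)\},\qquad
\cE_b(v):=\inf_\zeta\Big\{\frac b2\int\hat\zeta\,dv+\frac{\sS(\zeta)}b\Big\}.
\]
Given $D$ as in \eqref{eq:E}, the function $\min(D(q)/b,1-q)$ equals $\hat\zeta$ for some $\zeta\in\cM$. Conversely, given $\zeta$, we can take $D=b(\eps+\hat\zeta)$ with $\eps=b^{-2}$ and use $\sS\ge\sS_\eps$. These choices show that
\[
\cE(v)-\frac{v(1)+\log(1+b^2)}{2b}\le\cE_b(v)\le\cE(v).
\]
In view of \eqref{eq:apriori}, $\Lambda_\beta\to\Lambda(\alpha)$ as $\beta\to\infty$.

Let $\Xi=1+M^{-1}\max_{|\theta|=1}\sum_{j\le M}|G_j\theta|^2$. By the standard bound on the norm of a Gaussian matrix, $\E[\Xi]\le C$ and $\Prob(\Xi>C)\to0$. The functions $H_0$ and $H_c$ are $C\Xi$-Lipschitz on the unit ball. None of these constants depends on $\beta$.

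For $\beta\ge1$, a cap of radius $1/\beta$ has measure at least $(3\beta)^{-n}$. Integrating over such a cap around the minimizer of $H_c$ and using Lemma \ref{lem:free}(i) gives
\[
\liminf\E\Big[\min_{|\theta|=1}H_c\Big]\ge\Lambda_\beta-\frac C\beta-\frac{\log(3\beta)}{\alpha\beta}.
\]
Letting $\beta\to\infty$ proves the second inequality of the proposition.

For the first, consider the random system of Lemma \ref{lem:free}(ii) and fix $u>\Lambda_\beta$. Up to errors that are $o(N)$ in probability, the logarithm of its mass is $-\alpha\beta n\Lambda_\beta$, while $M=\alpha n$ and $\log\int e^gd\theta\le0$. So the normalized mass of $\{H_c>u\}$ tends to zero in probability. With probability bounded away from zero, there are therefore unit vectors $\theta^1,\dots,\theta^j$ with $H_c(\theta^i)\le u$ whose average has norm at most $\sqrt{2/j}$.

Since $I_{n+1,M}\ge0$, an optimal center $x$ satisfies $|x|\le\max_{|\theta|=1}H_0\le C\Xi$. Thus $H_0(\theta)-x\cdot\theta$ differs from $H_c(\theta)$ by a linear function of norm at most $C\Xi$. Averaging over $\theta^1,\dots,\theta^j$ gives
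\begin{equation}\label{eq:positive}
\liminf_{N\to\infty}\Prob\big(I_{n+1,M}\le u+C/\sqrt j\big)>0.
\end{equation}

Now suppose that $M_N/N\to\alpha_0\in(0,\alpha)$, and choose $\eta$ with $(1-\eta)\alpha>\alpha_0$. Under the natural coupling, $MI_{n,M}$ is nonincreasing in $n$, and nondecreasing in $M$ because $\phi\ge0$. Hence $I_{N,M_N}\le(M/M_N)I_{n+1,M}$ with probability tending to one. As a function of the Gaussian matrices, $I_{N,M_N}$ has squared gradient at most $C\Xi/M_N$, so its variance tends to zero. It follows from \eqref{eq:positive} that
\[
\limsup\E[I_{N,M_N}]\le\frac\alpha{\alpha_0}\big(u+C/\sqrt j\big).
\]
Let $j\to\infty$, $u\downarrow\Lambda_\beta$, $\beta\to\infty$, and finally $\alpha\downarrow\alpha_0$.
\end{proof}

\subsection{The lower bound for the inradius}\label{sec:lower}

Let $\cX_d\subset L^2[0,1]$ be the space of functions that are constant on each of $d$ equal intervals. Let $P_d$ be the orthogonal projection onto $\cX_d$, and put $\cK_d=P_d\cK=\cK\cap\cX_d$. The sheet defines a standard Brownian motion $B$ in $\cX_d$ through $F\cdot B_q=\int_0^1F(t)\,\mathbb B(q,dt)$.

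Random times and admissible variables correspond as follows. Given $\tau$, let $y^{(d)}=\E[P_d\mathbf 1_{[0,\tau)}\mid B]\in\cK_d$. Projections and conditional expectations are contractions, and the piecewise linear interpolations of $\mathbb B(1,\cdot)$ converge uniformly. Therefore
\begin{equation}\label{eq:tau_to_y}
v_{y^{(d)}}\le v_\tau,\qquad\lim_{d\to\infty}a(y^{(d)})=a_\tau.
\end{equation}
Conversely, given a $\cK_d$-valued function $y$ of $B$, choose $\tau$ with $\Prob(\tau>t\mid\mathbb B)=y(t)$. The part of the sheet orthogonal to $\cX_d$ is independent of $B$, so $a_\tau=a(y)$ and $v_\tau=v_y$. By \eqref{eq:rho},
\begin{equation}\label{eq:y_to_tau}
s\,a(y)-s^2\cE(v_y)\le\rho\qquad\text{for all }s\ge0.
\end{equation}

\begin{lemma}\label{lem:lower}
We have $\liminf\sqrt n\,\E[\bar r]\ge\rho$. In particular, $\rho\le\sqrt e$.
\end{lemma}

\begin{proof}
Take $\cC=\cK_d$ and $c=F_\nu\in\cK_d$. Let $M=\lceil\alpha n\rceil$ and $\ell=1/(M+1)$. For $t\in[0,\ell]$, consider the $M$ consecutive time intervals of length $\ell$ starting at $t$. The hull $\cH_1$ contains the Minkowski average of the hulls of these pieces of the path. Put
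\[
z_t=\frac1M\sum_{j=1}^M\int\W_{t+(j-1+u)\ell}\,\nu(du).
\]
The rescaled white noises on these intervals define independent standard Gaussian matrices $G_j$. Since $\phi$ is at most the support function of $\cK_d$, we get
\[
h_{\cH_1}(\theta)-z_t\cdot\theta\ge\sqrt\ell\,Y_t\quad\text{for all }|\theta|=1,\qquad Y_t\stackrel d=\min_{|\theta|=1}H_c.
\]
Let $\bar z$ be the average of $z_t$ over $t\in[0,\ell]$. It is a mixture of averages of $\W$ over intervals of length $1-\ell$. Thus $\overline{\W}=(1-\ell)\bar z+\ell z'$ for some $z'\in\cH_1$, and so $\E[\bar r]\ge(1-\ell)\sqrt\ell\,\E[\min H_c]$. By Proposition \ref{prop:sums} and \eqref{eq:tau_to_y},
\[
\liminf\sqrt n\,\E[\bar r]\ge\alpha^{-1/2}\Lambda(\alpha)\ge\alpha^{-1/2}\big(a(y^{(d)})-\lambda\big)-\alpha^{-1}\cE(v_\tau).
\]
Let $\lambda\downarrow0$ and $d\to\infty$, choose $\alpha^{-1/2}=a_\tau/(2\cE(v_\tau))$, and take the supremum over $\tau$. The last claim follows from Theorem \ref{thm:alln}.
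\end{proof}

\subsection{The upper bound for the inradius}\label{sec:upper}

An optimal center could, in principle, weight the path very unevenly. Our first task is to show that this brings no advantage. Identify $[0,1]$ with the circle $\R/\mathbb Z$. For a finite measure $\mu$ on the circle, define
\[
\cD(\mu,s)=\{F\in L^2:F'\le\mu,\ \|F\|\le s\},
\]
where $F'$ is the distributional derivative on the circle. The total variation of such an $F$ is at most twice the mass of $\mu$.

\begin{lemma}\label{lem:center}
There is an absolute constant $C$ with the following property. Whenever $1/\eps\in\mathbb N$, there is $L<\infty$ such that, with probability tending to one,
\[
r_1\le(1+\eps)\,\E\big[r\big(\W(\cD(\Leb,L/n))\big)\big]+C\eps/\sqrt n.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:moment}, $r_1\le2/\sqrt n$ with probability tending to one. Apply \eqref{eq:G3}, \eqref{eq:width}, and concentration to $\{F\in\cK-\cK:\|F\|=A/n\}$, where $A$ is a large absolute constant. With probability tending to one, $|\W(F)|>2/\sqrt n$ on this set. By scaling, the same then holds for every $F\in\cK-\cK$ of larger norm.

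Suppose that both events occur, and let $\W(F_\mu)$ be the center of a largest ball in $\cH_1$. Each point $\W(F_\nu)$ of this ball has $\|F_\nu-F_\mu\|\le A/n$. On the circle, $(F_\nu-F_\mu)'=\mu-\nu\le\mu$. Hence
\[
r_1\le\psi(\mu):=\min_{|\theta|=1}\ \sup_{F\in\cD(\mu,A/n)}\theta\cdot\W(F).
\]
The function $\psi$ is nondecreasing and concave on finite measures.

Divide the circle into $m=\lceil\eps^3n\rceil$ equal half-open arcs. For $w\in[0,\infty)^m$, let $\Psi(w)$ be the supremum of $\psi(\mu)$ over measures giving mass $w_i$ to the $i$th arc. Then $\Psi$ is concave. White noise on the circle is invariant in law under rotations, so $\E\Psi(w)$ is invariant under cyclic shifts of $w$. It follows that $\E\Psi(w)\le\E\Psi(\bar w)$ whenever $\sum w_i=1+\eps$, where $\bar w_i=(1+\eps)/m$.

Let $\mathcal W$ be the set of $w$ with sum $1+\eps$ and entries in $(\eps/m)\mathbb Z_{\ge0}$. It has at most $2^{3m/\eps}$ elements. Rounding up the arc masses of $\mu$ shows that $r_1\le\max_{\mathcal W}\Psi$. Each $\Psi(w)$ is $(A/n)$-Lipschitz in the white noise. By concentration and a union bound, with probability tending to one,
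\[
r_1\le\E\Psi(\bar w)+\frac Cn\sqrt{m/\eps}\le\E\Psi(\bar w)+\frac{C\eps}{\sqrt n}.
\]

Finally, suppose that $\mu$ has arc masses $\bar w$. Then $F_0(t)=(1+\eps)t-\mu([0,t))$ satisfies $|F_0|\le(1+\eps)/m$ and $F_0'=(1+\eps)\Leb-\mu$. With $L=A+\eps^{-3}$, we have
\[
F_0+\cD(\mu,A/n)\subset(1+\eps)\,\cD(\Leb,L/n).
\]
Therefore $\Psi(\bar w)\le(1+\eps)\,r(\W(\cD(\Leb,L/n)))$.
\end{proof}

\begin{lemma}\label{lem:upper}
For every fixed $L>0$, we have $\limsup\sqrt n\,\E[r(\W(\cD(\Leb,L/n)))]\le\rho$.
\end{lemma}

\begin{proof}
Write $\cD=\cD(\Leb,L/n)$. Fix $\eps\in(0,1)$ and put $K_0=4L/\eps^4$. For an integer $d>\max(K_0,1)$, set
\[
\alpha=K_0/d,\qquad M=\lceil\alpha n\rceil,\qquad\lambda=\eps L^{-2}\alpha^{-3/2}.
\]
We will let $n\to\infty$, then $d\to\infty$, and then $\eps\downarrow0$.

\medskip\noindent\textbf{Step 1: discretization.}
Let $F\in\cD$ and $h>0$, so that $F(t+h)-F(t)\le h$ for almost every $t$. The function $\chi(z)=z|z|$ satisfies
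\[
\tfrac12(z-z')^2\le|\chi(z)-\chi(z')|\le|z-z'|(|z|+|z'|).
\]
Since $\chi(F(t+h))-\chi(F(t))$ has integral zero over the circle,
\[
\|F(\cdot+h)-F\|^2\le4\int_0^1\big(\chi(F(t+h))-\chi(F(t))\big)_+dt\le8h\|F\|.
\]
With $P=P_{Md}$, it follows that
\[
\|F-PF\|^2\le Md\int_0^{1/(Md)}\|F(\cdot+h)-F\|^2dh\le\frac{4\|F\|}{Md}\le\frac{\eps^4}{n^2}.
\]
By \eqref{eq:G1} and \eqref{eq:width}, $\E\sup_{F\in\cD}|\W(F-PF)|\le C\eps/\sqrt n$ for an absolute constant $C$. Hence \eqref{eq:inradius} gives
\begin{equation}\label{eq:step1}
\E[r(\W(\cD))]\le\E[r(\W(P\cD))]+C\eps/\sqrt n.
\end{equation}

\medskip\noindent\textbf{Step 2: cutting into independent pieces.}
Let $\cX$ be the subspace of mean zero functions in $\cX_d$. Let $\cC$ consist of the elements of $\cX$ that increase by at most $1/d$ from each of the first $d-1$ intervals to the next. This closed convex set contains $0$ and contains no line. For $F\in\cD$ and $j\le M$, let $y^j$ be the function $t\mapsto M\,(PF)((j-1+t)/M)$ minus its mean. Then
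\[
y^j\in\cC,\qquad\frac1M\sum_{j=1}^M\|y^j\|^2\le(ML/n)^2.
\]

Up to a linear combination of the increments $\W_{j/M}-\W_{(j-1)/M}$, the vector $\W(PF)$ equals $M^{-3/2}\sum_jG_j^\top y^j$. Here the $G_j:\R^n\to\cX$ are independent standard Gaussian matrices, and they are independent of those increments. Project onto the orthogonal complement of the increments, which has dimension $n-M$. The inradius of the image within that subspace is at least $r(\W(P\cD))$. The support function of the image is at most $M^{-1/2}(H_0+\lambda(ML/n)^2)$. Thus
\[
\sqrt M\,\E[r(\W(P\cD))]\le\E[I_{n-M,M}]+\lambda(ML/n)^2,
\]
and Proposition \ref{prop:sums} gives
\begin{equation}\label{eq:step2}
\limsup_{n\to\infty}\sqrt n\,\E[r(\W(P\cD))]\le\alpha^{-1/2}\Lambda\Big(\frac\alpha{1-\alpha}\Big)+\eps.
\end{equation}

\medskip\noindent\textbf{Step 3: returning to random times.}
The set $\cC$ is unbounded, so we must truncate before using \eqref{eq:y_to_tau}. By \eqref{eq:apriori}, only admissible $y$ with
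\[
\E\|y\|^2\le d/\lambda^2=K\alpha^2,\qquad K:=K_0L^4/\eps^2,
\]
matter in \eqref{eq:step2}. Note that $K$ does not depend on $d$. We regard $y$ as a function of the Brownian motion $B$ in $\cX_d$, which changes neither $a(y)$ nor $v_y$.

Choose integers $J=J(d)\to\infty$ with $4^J\alpha\to0$. Summing over the $J$ levels $u=2^i\alpha$, $J\le i<2J$, we have $\sum_uu(|z|-u)_+\le2z^2$. So one of these levels satisfies
\[
u\,\E\int_0^1(|y(t)|-u)_+\,dt\le2K\alpha^2/J.
\]
Let $y'=\max(-u,\min(y,u))$ pointwise, and $y''=y-y'$. Since $|y'_q-\E y'|\le2u$ pointwise,
\[
v_y(q)\ge v_{y'}(q)+2\,\E[(y'_q-\E y')\cdot y'']\ge v_{y'}(q)-8K\alpha^2/J.
\]
Lemma \ref{lem:E} gives $\cE(v_{y'})\le\cE(v_y)+o(\alpha)$ as $d\to\infty$. Each value $B_1(t)$ is normal with variance $d$, and the set $\{|y|>u\}$ has $\Prob\otimes\Leb$ measure at most $K4^{-J}$. By H\"older's inequality,
\[
|a(y'')|\le\sqrt K\alpha\,(3d^2)^{1/4}(K4^{-J})^{1/4}=o(\sqrt\alpha).
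\]
Both error terms are uniform in $y$.

Truncation preserves the upper bound $1/d$ on increments. Consequently $(y'+u+P_dF_{\Leb})/(1+2u)$ takes values in $\cK_d$. Applying \eqref{eq:y_to_tau} to it with $s=\sqrt{(1-\alpha)/\alpha}$, we obtain
\[
\frac{a(y)-s\,\cE(v_y)}{\sqrt\alpha}\le\frac{s\,a(y')-s^2\cE(v_{y'})}{\sqrt{1-\alpha}}+o(1)\le\frac{(1+2u)\rho}{\sqrt{1-\alpha}}+o(1)=\rho+o(1).
\]
So the right side of \eqref{eq:step2} is at most $\rho+\eps+o(1)$ as $d\to\infty$. Combine this with \eqref{eq:step1} and let $\eps\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have seen that $0<\rho\le\sqrt e$. Lemmas \ref{lem:center} and \ref{lem:upper} show that $(\sqrt n\,r_1-\rho)_+\to0$ in probability, and hence in $L^1$ by \eqref{eq:moment}. Since $\bar r\le r_1$, Lemma \ref{lem:lower} then forces both $\sqrt n\,\bar r$ and $\sqrt n\,r_1$ to converge to $\rho$ in $L^1$. By \eqref{eq:moment} and \eqref{eq:tail}, each of their positive and negative moments is bounded in $n$. Together with $\Theta_1^r\stackrel d=r_1^{-2}$, this gives all three limits in $L^p$.
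\end{proof}

\subsection{Bounds on the constant}\label{sec:rho}

\begin{proof}[Proof of Theorem \ref{thm:rho}]
We begin with the upper bound, indicating the dimension by a superscript. Let $\ell_n=\E\log(V(\cH_1^{(n)})/\kappa_n)$, which is finite by \eqref{eq:Eldan} and \eqref{eq:tail}. For a convex body $\mathcal A\subset\R^n$ with surface area $S(\mathcal A)$, we have
\[
r(\mathcal A)\le\frac{nV(\mathcal A)}{S(\mathcal A)},\qquad S(\mathcal A)=\frac{n\kappa_n}{\kappa_{n-1}}\int V(\mathcal A|\theta^\perp)\,d\theta.
\]
The second identity is Cauchy's formula, in which $V(\mathcal A|\theta^\perp)$ is the $(n-1)$-dimensional volume of the projection. Each such projection of $\cH_1^{(n)}$ is a copy of $\cH_1^{(n-1)}$. Jensen's inequality therefore gives $\E\log r_1^{(n)}\le\ell_n-\ell_{n-1}$, where $\ell_0=0$. Summing, and using \eqref{eq:Eldan} and Stirling's formula,
\[
\sum_{j=1}^n\E\log\big(\sqrt j\,r_1^{(j)}\big)\le\frac12\log n!+\frac n2\log\frac en=o(n).
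\]
By Theorem \ref{thm:main}, the summands converge to $\log\rho$. Hence $\rho\le1$.

For the lower bound, extend the sheet and its filtration to $t\in\R$, and write $X_t=\mathbb B(1,t)$. Let $Z(u)$ be the largest maximizer of $X_t-(t-u)^2$, and put $Z=Z(0)$. By scaling, $\E\max_t(X_t-bt^2)$ is proportional to $b^{-1/3}$. Differentiating at $b=1$ recovers the known identity $\E[X_Z-Z^2]=3\sigma^2$; see \cite{Janson}. Thus $\E[X_Z]=4\sigma^2$.

The function $Z(\cdot)$ is nondecreasing. Let $Y(t)=\inf\{u:Z(u)>t\}$ be its inverse. By stationarity, $Y(t)-t$ has the law of $-Z$, and $v(q):=\Var(\E[Y(t)\mid\cF_q])$ does not depend on $t$. Since $Y(0)$ is a function of $X$, its Wiener chaos expansion gives
\[
v(q)=\sum_{i\ge1}b_iq^i,\qquad b_i\ge0,\qquad\sum_{i\ge1}b_i=\sigma^2.
\]
Chernoff's distribution has tails $\exp(-(\frac23+o(1))|z|^3)$ \cite{GW}, so it is not Gaussian and $b_1<\sigma^2$. It follows that $\int q\,dv>\sigma^2/2$. Taking $D(q)=1-\eta q$ with small $\eta>0$ gives
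\[
\cE(v)^2\le\sigma^2+\eta\Big(\frac{\sigma^2}2-\int_0^1q\,dv\Big)+O(\eta^2)<\sigma^2.
\]

Write $[z]$ for the point of $[0,T]$ nearest to $z$. Let $\upsilon$ be an independent uniform point of $[0,T]$. We use the random time $\tau=[Z(\upsilon)]/T$ for the rescaled sheet $T^{-1/2}\mathbb B(q,Tt)$ on $[0,1]^2$. As $T\to\infty$, we have $[Z(\upsilon)]=Z(\upsilon)$ with probability tending to one. Also $|X_{[Z(\upsilon)]}-X_\upsilon|$ is stochastically dominated by the integrable variable $\max_{|t|\le|Z|}|X_t|$. Since $\E X_\upsilon=0$, we get $\sqrt T\,a_\tau\to4\sigma^2$.

For $0<t<T$, we have $\Prob(T\tau>t\mid\mathbb B)=1-[Y(t)]/T$. The average of $\E|Y(t)-[Y(t)]|^2$ over $t\in[0,T]$ tends to zero. Restricting the filtration to times in $[0,T]$ can only reduce variances, so $T^2v_\tau\le v+o(1)$ uniformly on $[0,1]$. By Lemma \ref{lem:E},
\[
\rho\ge\frac{(4\sigma^2)^2}{4\,\cE(v)}>4\sigma^3=0.5412\ldots\qedhere
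\]
\end{proof}

\end{document}
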